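# The Dimension of the Basin Boundary for Square-Root-Free Variants of Cauchy's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variants of Cauchy's method of Liu and Li avoid a square root by truncating a series at degree $m$. We ask how they behave in the complex plane as $m$ grows. For fixed parameters, a fixed polynomial with at least two distinct zeros, and large $m$, they fail on an open set, with one exception: the Catalan truncation with $b=c=0$, applied to a quadratic. In that case the basin boundary has Hausdorff dimension
$$2-\frac{\kappa}{\log m+\frac12\log\log m+O(1)},$$
where $\kappa=1.2564\ldots$ is the positive solution of $e^\kappa=1+2\kappa$. The spherical area of the starting points that have not yet reached a fixed neighbourhood of the roots decays at exponential rate $(\log m+O(1))/(2m)$ per step. Both results follow from theorems on Schröder's iterations for $z^d-1$, with any fixed $d\ge2$.

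## 1. Introduction

Suppose that a simple root of a polynomial $f$ is to be found by iteration. Liu and Li [1] removed the second derivative from Cauchy's method by fitting a conic to the graph of $f$. For real $(a,b,c)\ne(0,0,0)$, put $Q(p)=a+cp+bp^2$ and
$$w=x-\frac{f(x)}{f'(x)},\qquad t=\frac{f(w)}{f(x)},\qquad K=\frac{2t\,Q(f'(x))}{Q((1-t)f'(x))}.\tag{1.1}$$
Their basic method is
$$x\mapsto x-\frac{2}{1+\sqrt{1-2K}}\,\frac{f(x)}{f'(x)}.\tag{1.2}$$
They remove the square root in two ways. In terms of the truncated Catalan series $H_m(v)=\sum_{j=0}^m\frac1{j+1}\binom{2j}{j}v^j$, formulas (2.13) and (2.11) of [1] read
$$x\mapsto x-H_m(K/2)\,\frac{f(x)}{f'(x)},\tag{1.3}$$
$$x\mapsto x-\frac{1}{1-(K/2)H_{m-1}(K/2)}\,\frac{f(x)}{f'(x)}.\tag{1.4}$$

Increasing $m$ costs no further evaluations of $f$ or $f'$, and near a root it brings these methods closer to (1.2). *What does it cost globally?* The natural test is a quadratic with $b=c=0$. There (1.2) finds the nearer root in one step, and its basins are separated by a line.

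On this test, (1.3) coincides with the family of Gutiérrez, Hernández and Romero [2], who studied its general convergence and drew its Julia sets. It is also the case $d=2$ of Schröder's iteration for $z^d-1$. Vrscay [3] examined those Julia sets by computer for increasing order, and general convergence of higher-order methods for radicals is treated in [4]. For König's methods, Buff and Henriksen [5] showed that the Julia sets approach the boundaries of the Voronoi cells of the roots as the order grows. We know of no earlier asymptotic formula for the dimension in Schröder's case.

We determine the gap between this dimension and two, including its constant and its second-order term. We also determine how fast the unconverged set shrinks. The framework of induced transfer operators and positive test functions is standard; compare Hensley's dimension asymptotics for continued fractions [6]. The main work is to estimate the operator uniformly as the degree of the map tends to infinity.

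Section 2 proves the two main theorems. Section 3 applies them to (1.3) and treats the remaining cases. Section 4 gives an example, and Section 5 concludes.

## 2. Development of the Iterations and Global Analysis

Fix $d\ge2$ and put $\alpha=1/d$. Schröder's iteration of order $n+1$ for $z^d-1$ is
$$E(z)=E_n(z)=zS_n(\xi),\qquad \xi=1-z^{-d},\qquad S_n(\xi)=\sum_{j=0}^n\binom{\alpha}{j}(-\xi)^j.\tag{2.1}$$
For $d=2$, $f=z^2-1$ and $b=c=0$, we have $2K=\xi$ and $f/f'=z\xi/2$. So (1.3) is exactly $E_{m+1}$.

The derivative $E'=S_n+d(1-\xi)S_n'$ is a polynomial of degree at most $n$ in $\xi$. It vanishes to order $n$ at $\xi=0$, because the same differential operator annihilates $(1-\xi)^\alpha$. Hence
$$E'(z)=\frac{\xi^n}{\lambda},\qquad \frac1\lambda=S_n(1)=\prod_{j=1}^n\Bigl(1-\frac\alpha j\Bigr).\tag{2.2}$$

The map $E$ has degree $dn$. For $n\ge2$ its critical points are the $d$th roots of unity, which are fixed, and the pole $0$, of order $dn-1$. The point $\infty$ is fixed with multiplier $\lambda>1$. Thus $E$ is postcritically finite, and we use the following known consequences for its Julia set $J=J_n$.

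* The Fatou set is the union of the basins of the roots, and $E$ expands an orbifold metric near $J$ [7, Section 19].
* We have $\dim_HJ<2$, and $J$ carries a nonatomic conformal probability measure of exponent $\dim_HJ$ [8].

In particular, $J$ is the common boundary of the basins, and almost every starting point converges to a root.

Let $G=\{z:|\xi|<1/2\}$, a neighbourhood of the roots, and let $U_k=\{z:E^k(z)\notin G\}$.

**Theorem 2.1.** *Let $\kappa>0$ satisfy $e^\kappa=1+2\kappa$. For fixed $d\ge2$, as $n\to\infty$,*
$$\dim_HJ_n=2-\frac{\kappa}{\log n+\frac12\log\log n+O(1)}.$$

**Theorem 2.2.** *For fixed $d\ge2$ there is $C$ with the following property. For every large $n$ there are $\mu_n,\mu_n'>0$ such that the spherical area of $U_k$ satisfies, for all $k$,*
$$\mu_n\exp\Bigl(-k\,\frac{2\log n+C}{d^2n}\Bigr)\le|U_k|\le\mu_n'\exp\Bigl(-k\,\frac{2\log n-C}{d^2n}\Bigr).$$

From now on $n$ is large. Constants in $O$, $\lesssim$ and $\asymp$ depend only on $d$ unless stated otherwise. Put
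$$\ell=\log n,\qquad L=\log\lambda=\ell/d+O(1),\qquad N=N(z)=n|z|^{-d}=n|1-\xi|.$$
Termwise integration of (2.2) gives $\lambda E(z)/z=\sum_j\binom nj(-z^{-d})^j/(1-dj)$. Therefore
$$|\lambda E(z)/z-1|\le e^N-1.\tag{2.3}$$

**Lemma 2.3.** *For each $z\in\mathbb C\setminus\{0\}$ there is $\omega$ with $\omega^d=1$ such that*
$$E(z)=\omega+A\bigl(1+O(N^{-1}+n^{-1})\bigr),\qquad A=\frac{z^{d+1}\xi^{n+1}}{d(n+1)\lambda}.$$
*Moreover, $|A|\asymp N^{-1-\alpha}|\xi|^{n+1}$.*

*Proof.* The last assertion follows from $\lambda\asymp n^\alpha$. For the first we may assume $\xi\ne0$ and, by conjugation, $\xi=e^V$ with $0\le\operatorname{Im}V\le\pi$. Join $\xi$ to $0$ by the path $\eta=e^{V(u)}$, where
$$V(u)=\operatorname{Re}V-u+i\min(\operatorname{Im}V+u,\pi),\qquad u\ge0.$$
Then $|V(u)|\ge\min(|V|/\sqrt2,\pi)$. On the strip $|\operatorname{Im}v|\le\pi$ we have $|1-e^v|\asymp\min(|v|,1)\max(1,|e^v|)$. Hence $|1-\eta|\gtrsim|1-\xi|e^{-u}$.

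Continue $\zeta=(1-\eta)^{-\alpha}$ along the path, starting from $\zeta=z$. It ends at a root of unity $\omega$. By (2.2) and integration by parts,
$$E(z)-\omega=\frac\alpha\lambda\int_0^\xi\eta^n\zeta^{d+1}\,d\eta=A-\frac{\alpha(1+\alpha)}{(n+1)\lambda}\int_0^\xi\eta^{n+1}\zeta^{2d+1}\,d\eta.$$
Here $|\eta|=|\xi|e^{-u}$, $|d\eta|\le\sqrt2|\eta|\,du$ and $|\zeta|^{2d+1}\lesssim|z|^{2d+1}e^{3u}$. The last integral is therefore $O(|\xi|^{n+2}|z|^{2d+1}/n)$. The relative error is $O(|\xi|/N)$, and $|\xi|\le1+N/n$. ∎

On $G$ the lemma gives $E(z)=\omega+O(2^{-n})$. Thus $E(G)\subset G$ and $G\cap J=\emptyset$. Let $\Omega=\mathbb C\setminus G$, so that $E^{-1}(\Omega)\subset\Omega$. Define
$$\rho(z)=\max(1,|z|),\qquad h(z)=1+\log\rho(z),\qquad D_k(z)=\frac{|(E^k)'(z)|\,\rho(z)}{\rho(E^k(z))},\qquad D=D_1.$$
For $y\in\Omega$ and $\omega^d=1$,
$$|y-\omega|\asymp\rho(y),\qquad |y-\omega|=\rho(y)\bigl(1+O(e^{-h(y)})\bigr).\tag{2.4}$$

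There is no finite critical value in $|y|>1$, and $E$ has local degree one at $\infty$. So $E$ has a univalent, nonvanishing inverse branch $g$ on $|y|>1$, with $g(y)\sim\lambda y$ at $\infty$.

Apply Koebe's theorems to $\lambda/g(1/v)$. They show that $|g(y)|/(\lambda|y|)$ and $|yg'(y)/g(y)|$ both equal $\exp O(1/|y|)$ for $|y|\ge3/2$. For $|y|\ge2$ it follows that $|g(y)|\ge2|y|$ and, uniformly in $j\ge0$,
$$h(g^jy)=h(y)+jL+O(1),\qquad D_j(g^jy)=\exp O(e^{-h(y)}).\tag{2.5}$$

Call a preimage $z$ of $y\in\Omega$ *principal* if $|y|\ge2$ and $z=g(y)$, and *ordinary* otherwise. By (2.3), there is $\varepsilon=\varepsilon(d)>0$ such that $|E|>2$ on the connected set $\{N\le\varepsilon\}$. All points of this set are principal. Hence the ordinary points lie in the compact set
$$X=\{y\in\Omega:|y|^d\le n/\varepsilon\},$$
on which $h\le L+O(1)$.

**Lemma 2.4.** *Let $y\in\Omega$, $h=h(y)$, and let $z$ be an ordinary preimage of $y$.*

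*(i) We have $N\gtrsim h$. For $R>0$, the number of ordinary preimages of $y$ with $N\le R$ is $O(R)$.*

*(ii) If $h\le n$, then $N\lesssim n$, $D(z)\asymp N$, and*
$$D(z)=dN\bigl(1+O(h^{-1}+N/n)\bigr),\qquad n(|\xi|^2-1)=2h+O(h^2/n+N^{1/2}).$$

*(iii) If $h\ge n$, then $D(z)\gtrsim n\,e^{\alpha h/(n+1)}$.*

*Proof.* Let $N_0$ be a large constant. If $N<N_0$, then $N\asymp1$, $|z|\asymp\lambda$ and $n\log|\xi|=O(1)$. Also $|y|\lesssim1$ by (2.3). So $h\asymp1$ and $D\asymp1$, and the assertions about $z$ are immediate.

If $N\ge N_0$, Lemma 2.3 and (2.4) give $|A|\asymp e^h$. Hence
$$(n+1)\log|\xi|=h+(1+\alpha)\log N+O(1).\tag{2.6}$$
Take $N_0$ so large that the right side is at least $h$. Since $|\xi|\le1+N/n$, we obtain $h\le2N$. The definition of $A$ gives
$$D(z)=dN\Bigl(1+\frac1n\Bigr)\cdot\frac{\rho(z)}{|z|}\cdot\frac1{|\xi|}\cdot\frac{|A|}{\rho(y)}.\tag{2.7}$$

Suppose $h\le n$. Substituting $N\le2n|\xi|$ into (2.6) gives $|\xi|\lesssim1$, so $N\lesssim n$. The last three factors of (2.7) are then $\asymp1$. They equal $1+O(N/n)$, $1+O(N/n)$ and $1+O(1/h)$, respectively. The formula for $|\xi|^2-1$ follows from (2.6) and $e^{2v}-1=2v+O(v^2)$ for bounded $v$. This proves (ii).

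Suppose $h\ge n$. Then $|\xi|\ge e^{h/(n+1)}\ge e^{1/2}$, so $|z|^{-d}=|1-\xi|\asymp|\xi|$. Now (2.7) gives $D\gtrsim n/|z|\asymp n|\xi|^\alpha$, which proves (iii).

For the count in (i), consider the polynomial $F(v)=\lambda v(E(1/v)-y)$. Its zeros are the reciprocals of the preimages of $y$, and $F(0)=1$. On $|v|^d=2R/n$, (2.3) gives $|F|\le e^{2R}+O(e^hR^\alpha)$. By Jensen's formula, $F$ has $O(R+h)$ zeros in $|v|^d\le R/n$. None corresponds to an ordinary preimage unless $R\gtrsim h$. ∎

Write $\sum'$ for summation over the ordinary preimages of $y$. Dyadic summation in (i) gives
$$\sum\nolimits'N^{-2}\lesssim h^{-1},\qquad \sum\nolimits'N^{-3/2}\lesssim h^{-1/2}.\tag{2.8}$$
The first sum can be evaluated without locating the preimages.

**Lemma 2.5.** *If $y\in\Omega$ and $h=h(y)\le n$, then*
$$\sum\nolimits'N^{-2}=\frac d{2h}+O(h^{-3/2}+n^{-1}).$$

*Proof.* For $|y|<2$ this follows from (2.8). Let $|y|\ge2$. The preimages of $y$ are the zeros of the monic polynomial $\lambda z^{dn-1}(E(z)-y)$. So the sum of their $d$th powers is a polynomial $\Pi(y)$.

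As $y\to\infty$, the $dn-1$ ordinary preimages tend to $0$. Thus $\sum'z^d=\Pi(y)-g(y)^d$ is minus the negative-power part of the Laurent series of $g^d$. Since $|g|^d\lesssim n$ on $|y|=3/2$, Cauchy's estimates give $\sum'z^d=O(n/|y|)$.

Now use the identity $1-2\operatorname{Re}z^d=|z|^{2d}(|\xi|^2-1)$. Summing it and dividing by $n$ yields
$$\sum\nolimits'N^{-2}\,n(|\xi|^2-1)=d+O(e^{-h}+n^{-1}).$$
By Lemma 2.4(ii) and (2.8), the left side is $2h\sum'N^{-2}+O(h/n+h^{-1/2})$. ∎

Let $s=2-\delta$, where $\delta=\tau/\ell$ and $0\le\tau\le2$. For a bounded function $\varphi$ on $X$ and for $y\in\Omega$, define
$$T\varphi(y)=\sum\nolimits'D(z)^{-s}\varphi(z),\qquad M\varphi(y)=\sum_{j\ge0}D_j(g^jy)^{-s}\,T\varphi(g^jy).$$
Here and below, only $j=0$ is retained when $|y|<2$. We use the test functions
$$\varphi_B=1+\frac1{2dh}+\frac B{h^{3/2}},\qquad B\in\mathbb R.$$

**Lemma 2.6.** *There is $C_1=C_1(d)$ such that, for $y\in X$ and $h=h(y)$,*
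$$\Bigl|M\varphi_B(y)-P(\tau)-\frac1{2dh}\Bigr|\le C_1\Bigl(h^{-3/2}+\frac{1+|B|}\ell\Bigr),$$
*where*
$$P(\tau)=\frac12\int_0^1e^{\tau v}\,dv+(e^\tau-2)\frac{\log\ell}{4\ell}.$$

*Proof.* We first estimate $T\varphi_B$ on all of $\Omega$. If $h\ge n$, there are at most $dn$ preimages, so Lemma 2.4(iii) gives
$$T1(y)\lesssim n^{-1}e^{-s\alpha h/(n+1)}.\tag{2.9}$$

If $h\le n$, put $\beta=1+\alpha\log(n/h)$. For an ordinary preimage $z$, put $r=(N/h)^{1/2}\gtrsim1$. Then
$$N/n\lesssim r(h/n)^{1/2}\lesssim r\beta^{-3/2},\qquad D^\delta=h^\delta(1+O(r/\ell)),\qquad D^\delta\asymp h^\delta\asymp1.$$
By Lemma 2.4(ii), $D^{-s}\asymp N^{-2}$ and
$$D^{-s}=h^\delta(dN)^{-2}\bigl(1+O(h^{-1}+r/\ell+r\beta^{-3/2})\bigr).$$
Moreover, $\Delta=|h(z)-\beta|\lesssim1+|\log r|$. Since $h(z)\ge1$, we have $1/h(z)\le(1+\Delta)/\beta$. As $(1+\Delta)^2\lesssim r$, it follows that
$$\varphi_B(z)=1+\frac1{2d\beta}+O\bigl((1+|B|)r\beta^{-3/2}\bigr).$$
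We sum, using Lemma 2.5 and the bound $\sum'rN^{-2}\lesssim1/h$ from (2.8). This gives
$$T\varphi_B(y)=\Theta(h)+O\Bigl(\frac1{h^{3/2}}+\frac1{\ell h}+\frac{1+|B|}{h\beta^{3/2}}\Bigr),\qquad \Theta(h)=\frac{h^{\delta-1}}{2d}\Bigl(1+\frac1{2d\beta}\Bigr).\tag{2.10}$$

Now let $y\in X$. Then $\beta\asymp\ell$ and $h^{\delta-1}=h^{-1}+O(1/\ell)$. So the term $j=0$ of $M\varphi_B(y)$ is
$$\frac1{2dh}+O\bigl(h^{-3/2}+(1+|B|)/\ell\bigr).$$
If $|y|<2$ we are done, because then $P(\tau)=O(h^{-3/2})$.

Otherwise put $h_j=h(g^jy)$ for $j\ge1$. By (2.5), $h_j\asymp jL$, $h_j=jL+O(L)$ and $h_{j+1}-h_j\asymp L$. Hence the $h_j$ in any interval $[R,eR]$ contribute $O(1/L)$ to $\sum1/h_j$.

Use the intervals $[ne^{-i-1},ne^{-i}]$, on which $\beta\asymp1+i$. Only $O(\ell)$ of them contain any $h_j$. It follows that the errors in (2.10), summed over $h_j\le n$, are $O((1+|B|)/\ell)$. By (2.9), the terms with $h_j>n$ have the same bound.

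Since $|\Theta'(h)|\lesssim h^{-2}$, the value $\Theta(h_j)$ differs from the mean of $\Theta$ on $[jL,(j+1)L]$ by $O(1/(j^2L))$. The boundedly many end terms near $n$ are $O(1/n)$. Thus
$$\sum_{h_j\le n}\Theta(h_j)=\frac1L\int_L^n\Theta+O(1/\ell).$$
Logarithmic substitutions give
$$2d\int_L^n\Theta=\int_{\log L}^{\ell}e^{\delta v}\,dv+\frac{e^\tau}2\int_0^{\ell-\log L}\frac{e^{-\delta v}}{d+v}\,dv=\ell\int_0^1e^{\tau v}\,dv+\Bigl(\frac{e^\tau}2-1\Bigr)\log\ell+O(1).$$
As $2dL=2\ell+O(1)$, the sum of the $\Theta(h_j)$ is $P(\tau)+O(1/\ell)$. Finally, the factors $D_j^{-s}=1+O(e^{-h})$ change the result by at most the permitted error. ∎

To pass from $M$ to the dimension, define the Poincaré series
$$Z(y)=\sum_{k\ge0}\ \sum_{E^k(z)=y}\bigl(\rho(z)D_k(z)\bigr)^{-s}.$$
Cut each backward orbit after every ordinary step. This gives
$$Z=\sum_{i\ge0}M^i\chi,\qquad \chi(y)=\sum_{j\ge0}\bigl(\rho(g^jy)D_j(g^jy)\bigr)^{-s}\asymp\rho(y)^{-s}.\tag{2.11}$$
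For $y\in X$, therefore, $Z(y)$ is finite exactly when $\sum_iM^i1(y)$ is finite. The next lemma is standard, and we include its proof.

**Lemma 2.7.** *If $Z$ is finite on $J\cap X$, then $\dim_HJ\le s$. If it is infinite at some point of $J\cap X$, then $\dim_HJ\ge s$.*

*Proof.* Here $n$ is fixed. For fixed $y$, $\rho(z)D_k(z)$ is comparable to the spherical derivative of $E^k$ at $z$. Work in the coordinate $1/(z-1)$, in which $J$ is bounded. Each $y\in J\cap X$ is the centre of a disc $\mathbb D_y$ whose double avoids the postcritical set. All inverse branches $\psi$ of all iterates have uniformly bounded distortion on $\mathbb D_y$.

Cover $J\cap X$ by finitely many such discs. An orbit in $J$ that avoids $\infty$ visits $X$ infinitely often, since at a principal point $2\le|E(z)|\le|z|/2$. So all but countably many points of $J$ lie in infinitely many sets $\psi(\mathbb D_y)$. If $Z$ is finite, the $s$th powers of the diameters of these sets are summable. Hence $\dim_HJ\le s$.

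Conversely, let $s_0=\dim_HJ$. The conformal measure is positive on $\mathbb D_y$, since some iterate of this disc covers $J$. For each $k$, the images of $\mathbb D_y$ under the branches $\psi$ of $E^{-k}$ are disjoint. Thus $\sum_\psi|\psi'(y)|^{s_0}$ is bounded in $k$. By orbifold expansion, $\max_\psi|\psi'(y)|$ decays exponentially. Hence $Z(y)<\infty$ whenever $s>s_0$. ∎

*Proof of Theorem 2.1.* For a real constant $C$, take
$$\delta=\frac\kappa{\ell+\frac12\log\ell+C},\qquad\text{so that}\qquad \tau=\kappa-\frac{\kappa(\frac12\log\ell+C)}\ell+o(1/\ell).$$
The function $(e^\tau-1)/(2\tau)$ has value $1$ and derivative $(2\kappa-1)/(2\kappa)$ at $\kappa$. Also $e^\kappa-2=2\kappa-1>0$. The terms in $\log\ell/\ell$ therefore cancel, leaving
$$P(\tau)=1-\frac{(2\kappa-1)C}{2\ell}+o(1/\ell).\tag{2.12}$$

Take $C$ large and positive, and $B=C_1$. For large $n$, Lemma 2.6 and (2.12) give $M\varphi_B\le\varphi_B-1/\ell$ on $X$. Since $1\le\varphi_B\le2+C_1$, the functions $M^i1$ decay geometrically. Lemma 2.7 gives $\dim_HJ\le2-\delta$.

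Take $C$ large and negative, and $B=-C_1$. Now $M\varphi_B\ge\varphi_B+1/\ell$ on $X$. Put $\varphi^*=\max(\varphi_B,0)\le2$. Positivity of $M$ gives
$$M\varphi^*\ge\Bigl(1+\frac1{2\ell}\Bigr)\varphi^*.$$
So $Z=\infty$ wherever $\varphi^*>0$.

The set $J$ meets every circle centred at $0$. Otherwise that circle would lie in a single basin, whereas rotation by $2\pi/d$ preserves the circle and permutes the basins cyclically. Choose a fixed circle on which $h^{3/2}>C_1$. For large $n$ it contains a point of $J\cap X$, and $\varphi^*>0$ there. Lemma 2.7 gives $\dim_HJ\ge2-\delta$. ∎

*Proof of Theorem 2.2.* The fixed point $\infty$ has multiplier $\lambda$, and the pole $0$ has order $dn-1$. By linearization at $\infty$, the set $U_k$ contains a disc about $0$ of radius $\lambda^{-k/(dn-1)}$ times a constant depending on $n$. Since
$$\frac{2L}{dn-1}=\frac{2\ell+O(1)}{d^2n},$$
this proves the lower bound.

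For the upper bound, take $s=2$, $B=C_1$ and $\gamma=2\alpha(L-C_2)/(n+1)$, with $C_2>0$ to be chosen. Define $Z_\gamma$, $\chi_\gamma$ and $M_\gamma$ by inserting the weights $e^{\gamma k}$, $e^{\gamma j}$ and $e^{\gamma(j+1)}$ into the definitions of $Z$, $\chi$ and $M$, respectively. As in (2.11), $Z_\gamma=\sum_iM_\gamma^i\chi_\gamma$. Since $e^\gamma\le2$, we have $\chi_\gamma\lesssim\rho^{-2}$.

Let $y\in X$ and $h_j=h(g^jy)$ for $j\ge0$. If $h_j\le n$, then $e^{\gamma(j+1)}-1\lesssim(h_j+L)/n$ and $T\varphi_B(g^jy)\lesssim1/h_j$. These terms contribute $O(1/\ell)$ to $(M_\gamma-M)\varphi_B(y)$. By (2.9), the other terms contribute at most a constant times
$$\frac1n\sum_{j\ge1}e^{-2\alpha C_2j/(n+1)}\lesssim\frac1{C_2}.$$
Now $P(0)\le1/2$. Taking first $C_2$ and then $n$ large, Lemma 2.6 gives $M_\gamma\varphi_B\le\varphi_B-1/4$ on $X$. Thus $Z_\gamma$ is bounded on $X$.

Constants may now depend on $n$. On all of $\Omega$ we have $Z_\gamma=\chi_\gamma+M_\gamma Z_\gamma$, where $M_\gamma$ uses only values on $X$. By (2.5), (2.9) and (2.10), it follows that $Z_\gamma(y)\lesssim e^{-2\alpha h(y)/(n+1)}$. Changing variables by $E^k$, with $d\sigma$ denoting plane area, gives
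$$\sum_ke^{\gamma k}|U_k|\asymp\sum_ke^{\gamma k}\int_{E^{-k}(\Omega)}\frac{d\sigma}{\rho^4}=\int_\Omega Z_\gamma\,\frac{d\sigma}{\rho^2}<\infty.$$
Since $\gamma=(2\ell+O(1))/(d^2n)$, the upper bound follows. ∎

## 3. Some Special Cases

We return to (1.3) and (1.4).

**Theorem 3.1.** *Fix real $(a,b,c)\neq(0,0,0)$ and a polynomial $f$ with at least two distinct zeros.*

*(i) If $\deg f=2$ and $b=c=0$, then (1.3) converges to a root from almost every complex starting point. As $m\to\infty$, its basin boundary has Hausdorff dimension*
$$2-\frac\kappa{\log m+\frac12\log\log m+O(1)}.$$

*(ii) For all large $m$, method (1.4) fails to converge to a root on a nonempty open subset of $\mathbb C$. So does (1.3), except in case (i).*

*Proof.* (1°) Let $\deg f=2$ and $b=c=0$. Then $K=2t$, so both methods commute with affine changes of variable and are unchanged by scaling $f$. We may take $f=z^2-1$. Method (1.3) is then $E_{m+1}$ with $d=2$, and (i) follows from Section 2.

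(2°) In the same case, (1.4) is
$$z\mapsto z-\frac{z^2-1}{z+E_m(z)}.$$
For $m\ge2$, this differs from $z$ by a function with a zero of order $2m-1\ge3$ at $0$. By the flower theorem [7, Section 10], an open set of starting points converges to $0$, which is not a root.

(3°) Otherwise let $q=\deg f$. As $z\to\infty$, we have $f/f'\sim z/q$, and
$$t\to t_q=(1-1/q)^q,\qquad K/2\to v=\frac{t_q}{(1-t_q)^{\deg Q}}.$$
Since $q\ge3$ or $\deg Q\ge1$, we have $v>1/4$. Hence $H_m(v)\to+\infty$ as $m\to\infty$. For the two methods, the ratio of the new iterate to $z$ tends, as $z\to\infty$, to
$$1-\frac{H_m(v)}q\qquad\text{and}\qquad 1+\frac1{q(vH_{m-1}(v)-1)}.$$
Both exceed $1$ in modulus for large $m$. All sufficiently large starting points then escape to infinity. ∎

In case (i), Theorem 2.2 gives the decay rate $(\log m+O(1))/(2m)$, which tends to zero. By contrast, König's method of order $m+2$ on a quadratic is conjugate to $z^{m+2}$. Its basin boundary is a line, and its decay rate is $\log(m+2)$. On quadratics the two methods have the same local order.

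## 4. Numerical Examples

Table 1 applies (1.3), with $b=c=0$, to $x^2-1$ from $x_0=1/2$. Method (1.2) returns the root $1$ in one step. Here $\xi=-3$ lies outside the disc of convergence of the series.

**Table 1: First iterates and limits.**

| $m$ | $\lambda$ | $x_1$ | Limit |
|---|---|---|---|
| 1 | $8/3$ | $11/16$ | $1$ |
| 2 | $16/5$ | $49/32$ | $1$ |
| 3 | $128/35$ | $-13/256$ | $1$ |
| 4 | $256/63$ | $1675/512$ | $1$ |
| 5 | $1024/231$ | $-8609/2048$ | $-1$ |

For $m=5$ the method finds the farther root. For $m=3$ it reaches $x_2\approx4.4\times10^7$, and then returns by a factor of about $\lambda\approx3.66$ per step. The operator $M$ sums over excursions of this kind. The table is only an illustration, and no proof depends on it.

## 5. Conclusions

Long truncations do not reproduce the global behaviour of the square-root method. For a fixed polynomial with at least two distinct zeros, they eventually fail on an open set, except for (1.3) with $b=c=0$ on quadratics.

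In that case the dimension of the basin boundary approaches two according to the law in Theorem 2.1, and the decay rate of the unconverged area is asymptotic to $(\log m)/(2m)$. The constants $\kappa$ and $\frac12$ in the dimension law are the same for Schröder's iterations for every $z^d-1$. We have not evaluated the $O(1)$ terms, nor determined the dimension for (1.4).

## References

[1] T. Liu and H. Li, "Some new variants of Cauchy's methods for solving nonlinear equations," *Journal of Applied Mathematics*, vol. 2012, 2012.

[2] J. M. Gutiérrez, M. A. Hernández, and N. Romero, "Dynamics of a new family of iterative processes for quadratic polynomials," *Journal of Computational and Applied Mathematics*, vol. 233, pp. 2688–2695, 2010.

[3] E. R. Vrscay, "Julia sets and Mandelbrot-like sets associated with higher order Schröder rational iteration functions: a computer assisted study," *Mathematics of Computation*, vol. 46, pp. 151–169, 1986.

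[4] G. Honorato, S. Plaza, and N. Romero, "Dynamics of a higher-order family of iterative methods," *Journal of Complexity*, vol. 27, pp. 221–229, 2011.

[5] X. Buff and C. Henriksen, "On König's root-finding algorithms," *Nonlinearity*, vol. 16, pp. 989–1015, 2003.

[6] D. Hensley, "Continued fraction Cantor sets, Hausdorff dimension, and functional analysis," *Journal of Number Theory*, vol. 40, pp. 336–358, 1992.

[7] J. Milnor, *Dynamics in One Complex Variable*, 3rd edition, Princeton University Press, 2006.

[8] C. T. McMullen, "Hausdorff dimension and conformal dynamics II: geometrically finite rational maps," *Commentarii Mathematici Helvetici*, vol. 75, pp. 535–593, 2000.
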